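# Cox regression for a covariate with an unknown distortion in every batch: minimax rates and critical batch sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Biomarkers are often assayed in batches, each of which reports them on its own unknown scale. We consider $n$ subjects with censored survival times, allocated at random to batches of size $m$. Every batch distorts one covariate by an arbitrary increasing function. The hazard follows a Cox model that is nonparametric in this covariate and linear in the others, and censoring may depend on the covariates. Besides boundedness and positivity, we assume that the law of the remaining data is Hölder smooth, of known order $\alpha\ge1$, in the normal score of the covariate.

For the log hazard ratio between two percentiles we find the minimax rate, up to constants, for all $n$ and $m$. It equals the rate for undistorted data if and only if $m\gtrsim n^{2/(2\alpha+1)}$. The linear coefficients can be estimated at the root-$n$ rate if and only if $m\gtrsim n^{1/(4\alpha)}$. Neither threshold is lowered by knowing that the distortion is multiplicative and the biomarker log-normal. In contrast, any analysis that replaces the covariate by its within-batch rank and discards the batch labels needs $m\gtrsim n^{1/(2\alpha)}/\log n$ for the root-$n$ rate, almost the square of the critical size.

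## 1. Introduction

Biomarkers in large cohorts are seldom measured on a common scale. Specimens are processed in plates, sequencing runs or laboratories, and each such batch has its own response curve (Leek et al., 2010). The usual remedy is to normalize each batch and then analyse all subjects together. One may divide by the batch mean, or map ranks to a reference distribution in the manner of Bolstad et al. (2003). This raises two questions. How large must the batches be for the distortion to be harmless? Is anything lost by normalizing first and pooling afterwards?

Covariate-adjusted regression, introduced by Şentürk & Müller (2005), treats variables that are multiplied by unknown functions of an observed confounder. Cui et al. (2009) proposed estimating these functions and plugging in the calibrated variables. Delaigle, Hall, & Zhou (2016) showed that a nonparametric regression curve can then be estimated at the undistorted rate. Liu et al. (2020) brought calibration to the Cox model, for a linear effect and a smooth multiplicative distortion. They left open a nonparametric treatment of censored data under weaker assumptions on the distortion. These methods rely on smoothness in the confounder, which is unavailable when the confounder is a batch label. For batch-specific errors, Long et al. (2010) and Wang et al. (2012) developed methods for uncensored outcomes. We know of no minimax theory for the problem.

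In this paper the confounder is the batch, and its distortion is an arbitrary increasing function, unrelated to those of other batches. The hazard is $\lambda_0(t)\exp\{\beta^{\rm T}Z+g(X)\}$ with $g$ unknown. Under conditions C1–C3 of Appendix A, which include smoothness of order $\alpha\geq1$, we prove three results.

First, the minimax error for a log hazard ratio $g(x_1)-g(x_0)$ is of exact order
$$
n^{-\alpha/(2\alpha+1)}+\{m\log(e+n/m^{\alpha+1/2})\}^{-\alpha/2}+m^{-\alpha}.
$$
Second, $\beta$ is root-$n$ estimable exactly when $m\gtrsim n^{1/(4\alpha)}$. Third, after rank normalization and pooling, every estimator of $\beta$ has worst-case error at least of order $(m\log n)^{-\alpha}$. With two derivatives and $m\asymp n^{1/8}$, for example, our estimator of $\beta$ has error of order $n^{-1/2}$, while no analysis of the pooled ranks does better than $n^{-1/4}/\log^2n$.

The closest theory concerns binomial mixtures, since the rank of a subject is binomial given its percentile. Tian, Kong, & Valiant (2017) and Vinayak et al. (2019) found the resolutions $1/m$ and $(m\log n)^{-1/2}$ for a mixing distribution observed through $m$ trials. Lee & Kennedy (2026) found an elbow at $m\asymp n^{2/(2\alpha+1)}$ for a smooth mixing density. The upper bound in our first result parallels that work. The observations there are independent, however, whereas the ranked subjects of a batch are not. We show that their dependence cannot improve the rate for $g$, and that it improves the rate for $\beta$ greatly.

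Section 2 describes the model and the estimators. Section 3 states the results, and Section 4 discusses their limits. The conditions and proofs are in Appendices A and B.

## 2. Cox regression with batch-specific contamination structure

### 2.1 Model, data and contamination structure

Write $T$ and $C$ for the survival and censoring times, $\tilde T=\min(T,C)$ and $\Delta=I(T\le C)$. The covariates are $Z\in\mathbb R^p$, which is recorded accurately, and a scalar $X$. We use the partly linear Cox model (see Huang, 1999)
$$
\lambda(t\mid Z,X)=\lambda_0(t)\exp\{\beta^{\rm T}Z+g(X)\}. \tag{1}
$$
There are $B\ge1$ batches of $m\ge2$ subjects, and $n=Bm$. For subject $i$ in batch $u$ we observe $O_{ui}=(Z_{ui},\tilde T_{ui},\Delta_{ui})$ and
$$
\tilde X_{ui}=\phi_u(X_{ui}), \tag{2}
$$
where $\phi_1,\dots,\phi_B$ are unknown strictly increasing functions.

A continuously distributed biomarker is a strictly increasing function of its normal score, and this function can be absorbed into $\phi_u$. We therefore take $X\sim N(0,1)$. The targets are $\beta$ and
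$$
\gamma=g(x_1)-g(x_0),
$$
where $x_0\ne x_1$ are fixed. Thus $\gamma$ is the log hazard ratio between the percentiles $v_1=\Phi(x_1)$ and $v_0=\Phi(x_0)$.

The *multiplicative submodel* has $\phi_u(x)=s_ue^x$ with arbitrary $s_u>0$. This is the contamination structure of Liu et al. (2020), for a log-normal biomarker and a categorical confounder.

Let $Q_x$ be the law of $O$ given $X=x$, and put $q_v=Q_{\Phi^{-1}(v)}$. Let $O_{u[j]}$ be the record of the subject of rank $j$ in batch $u$. These ranked records do not depend on the $\phi_u$, and our estimators use nothing else. Throughout, $\bar\alpha=\lceil\alpha\rceil$.

### 2.2 Rank-calibration method

**Estimation of $\beta$.** The matched-pair partial likelihood score (Holt & Prentice, 1974) is
$$
h_b(O,O')=(Z-Z')\,\frac{\Delta I(\tilde T<\tilde T')e^{b^{\rm T}Z'}-\Delta' I(\tilde T'<\tilde T)e^{b^{\rm T}Z}}{e^{b^{\rm T}Z}+e^{b^{\rm T}Z'}}.
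$$
It is unbiased at $b=\beta$ for two subjects with the same $X$. We evaluate it on subjects whose ranks differ by $j=1,\dots,J$ and extrapolate to $j=0$. Tong & Wang (2005) used a related extrapolation for variance estimation with observed design points. Here the distances between subjects are unobserved, but their law is known.

Put $k=4\bar\alpha$, and fix numbers $c_1,\dots,c_J$ with
$$
\sum_{j=1}^Jc_jj^r=I(r=0),\qquad r=0,\dots,k-1. \tag{3}
$$
One choice is $J=k$ and $c_j=(-1)^{j-1}\binom kj$. With $(a)_r=a(a-1)\cdots(a-r+1)$, define
$$
S_n[h]=\frac1B\sum_{u=1}^B\sum_{j=1}^J\sum_{i=1}^{m-j}c_j\frac{(i-1)_{2k}(m-i-j)_{2k}}{(m)_{4k+1}}\,h(O_{u[i]},O_{u[i+j]}).
$$
Let $\hat\beta$ minimize $|S_n[h_b]|$ over $|b|\le L+1$, where $L$ is the constant in Appendix A. If $m\le4k+J$, put $\hat\beta=0$.

**Estimation of $\gamma$.** For $v\in\{v_0,v_1\}$ and a positive odd integer $K$, consider the polynomial
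$$
P(y)=K\,R\{K(y-v)\}\left[\frac{\sin\{K\arcsin(y-v)\}}{K(y-v)}\right]^{2\bar\alpha+2}. \tag{4}
$$
Here $R$ is the polynomial of degree below $\bar\alpha$ for which $\int_0^1P(y)(y-v)^r\,dy=I(r=0)$, $0\le r<\bar\alpha$. The degree of $P$ is at most $(2\bar\alpha+2)K$. When this is below $m$, define weights $w_j$ and a signed measure $\hat q_v$ by
$$
P(y)=\sum_{j=1}^mw_j\binom{m-1}{j-1}y^{j-1}(1-y)^{m-j},\qquad
\hat q_v=\frac1n\sum_{u,j}w_j\,\delta_{O_{u[j]}}.
$$

Split each batch by subject index into three sub-batches of size $\lfloor m/3\rfloor$, and rank within each. Compute $\hat\beta$, $\hat q_{v_0}$ and $\hat q_{v_1}$ from the three independent samples so obtained. Put $e_b(O,O')=\Delta I(\tilde T<\tilde T')e^{b^{\rm T}Z'}$ and $a_0=L^{-3}e^{-L-2L^2}$. The estimator is
$$
\hat\gamma=\log\frac{\max\{a_0,(\hat q_{v_1}\otimes\hat q_{v_0})e_{\hat\beta}\}}{\max\{a_0,(\hat q_{v_0}\otimes\hat q_{v_1})e_{\hat\beta}\}}.
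$$

### 2.3 Degree selection

A larger $K$ reduces the bias but inflates the weights. Define
$$
\ell=\log(e+n/m^{\alpha+1/2}),\qquad N=\min\{n^{1/(2\alpha+1)},\,(m\ell)^{1/2},\,m\}.
$$
Take for $K$ the largest odd integer not exceeding $N/(8\bar\alpha+8)$. Inside $\hat\gamma$, the sizes $n$ and $m$ are those of the subsamples. If $m<3$ or there is no positive $K$, put $\hat\gamma=0$.

## 3. Asymptotic properties

For $\theta=\gamma$ or $\beta$, let $\mathcal R(\theta)=\inf_{\hat\theta}\sup E|\hat\theta-\theta|$. The infimum is over all estimators, including those that use the values $\tilde X_{ui}$. The supremum is over all laws satisfying C1–C3 and all distortions (2). Let $\mathcal R^\times(\theta)\le\mathcal R(\theta)$ be the same quantity for the multiplicative submodel. Implied constants do not depend on $n$ or $m$.

**Theorem 1.** *Under C1–C3, for all $B\ge1$ and $m\ge2$:*

(i) $\mathcal R(\gamma)\asymp n^{-\alpha/(2\alpha+1)}+(m\ell)^{-\alpha/2}+m^{-\alpha}$, *and $\hat\gamma$ attains this rate.*

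(ii) $\mathcal R^\times(\gamma)\gtrsim n^{-\alpha/(2\alpha+1)}+(m\ell)^{-\alpha/2}$.

*In particular, each of the two risks is $O(n^{-\alpha/(2\alpha+1)})$ if and only if $m\gtrsim n^{2/(2\alpha+1)}$.*

The first term is the rate without distortion. Below the critical size, additional batches help only logarithmically. When $m\lesssim\log n$, they no longer improve the order of the error. For $m\ge\log n$ the two risks have the same order, so knowledge of the multiplicative form does not change the rate.

For the next result put $W(v)=\{v(1-v)\}^{2k}$ and $|c|^2=\sum_jc_j^2$. Let $E_v$ denote expectation for independent $O,O',O''$ with law $q_v$, and define
$$
\Sigma=-\int_0^1W(v)\,E_v\,\partial_bh_\beta(O,O')\,dv,
$$
$$
\Omega=\int_0^1W(v)^2\,E_v\big[|c|^2h_\beta(O,O')^{\otimes2}+(4-2|c|^2)h_\beta(O,O')h_\beta(O,O'')^{\rm T}\big]\,dv.
$$

**Theorem 2.** *Under C1–C3:*

(i) $\sup E|\hat\beta-\beta|\lesssim n^{-1/2}+m^{-2\alpha}$.

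(ii) *For a fixed law, if $n\to\infty$ and $m/n^{1/(4\alpha)}\to\infty$, then $\sqrt n(\hat\beta-\beta)\xrightarrow{d}N(0,\Sigma^{-1}\Omega\Sigma^{-1})$.*

(iii) $\mathcal R^\times(\beta)\gtrsim n^{-1/2}+(nm)^{-2\alpha/(4\alpha+1)}$.

(iv) *For every $\delta>0$, $\mathcal R(\beta)\gtrsim m^{-2\alpha}n^{-\delta}$, with a constant depending on $\delta$. For fixed $m$, $\mathcal R(\beta)$ is bounded away from zero.*

*In particular, each of $\mathcal R(\beta)$ and $\mathcal R^\times(\beta)$ is $O(n^{-1/2})$ if and only if $m\gtrsim n^{1/(4\alpha)}$.*

If $m\asymp n^a$ with $0<a\le1$, it follows that $\mathcal R(\beta)=n^{-\min(1/2,\,2a\alpha)+o(1)}$.

Finally, call an estimator *pooled* if it depends only on the unordered collection of the $n$ pairs $(j,O_{u[j]})$. This covers every procedure that converts within-batch ranks to fixed scores and then discards the batch labels, whatever it does next. Let $\mathcal R^{\rm pool}(\beta)$ be the minimax error among pooled estimators.

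**Theorem 3.** *Under C1–C3, $\mathcal R^{\rm pool}(\beta)\gtrsim(m\log n)^{-\alpha}$. Hence a pooled estimator can have worst-case error $O(n^{-1/2})$ only if $m\gtrsim n^{1/(2\alpha)}/\log n$.*

Two length scales explain these results. A rank locates a percentile only to within about $m^{-1/2}$, and this governs both $\gamma$ and pooled estimation. Neighbours in one batch share almost the same location error, and their percentiles are only about $1/m$ apart. Adjustment for $X$ requires knowing that two subjects are close, without knowing where they are. Pooling destroys this information.

## 4. Conclusion

Under random allocation and C1–C3, we have found the batch sizes at which arbitrary increasing distortions stop affecting the rates of estimation in model (1). Adjusting for the biomarker requires much smaller batches than estimating its own effect, provided the batch labels are kept.

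Several limits should be noted. The lower bounds use a nonparametric $g$ and do not apply when its form is known. Those for $\gamma$ hold with censoring only at the end of the study, but those for $\beta$ use censoring that depends on the covariates. The estimators require $\alpha$ and $L$ to be known. Their constants are not optimized, we do not claim that $\hat\beta$ is efficient, and we report no numerical study. Below the root-$n$ threshold, Theorem 2 determines $\mathcal R(\beta)$ only up to a factor $n^{o(1)}$.

## Appendix A: Regularity conditions

Fix $\alpha\ge1$, $p\ge1$ and $L\ge10p$, and let the study end at time 1. Signed measures carry the total variation norm. The Hölder norm of order $\alpha$ is the sum of the suprema of the derivatives of orders $0,\dots,\bar\alpha-1$ and the Hölder constant, with exponent $\alpha-\bar\alpha+1$, of the last of them.

- **C1.** (Random allocation and censoring). The vectors $(X,Z,T,C)$ of the $n$ subjects are independent and identically distributed, with $X\sim N(0,1)$ and $C\le1$. For every $x$, given $X=x$ and $Z$, the times $T$ and $C$ are independent and (1) holds.
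- **C2.** (Boundedness and positivity). $|Z|$, $|\beta|$ and $\sup|g|$ are at most $L$, and $L^{-1}\le\int_0^1\lambda_0\le L$. For every $x$, $\Pr(\tilde T=1\mid X=x,Z)\ge L^{-1}$ and ${\rm Var}(Z\mid X=x)\ge L^{-1}I_p$.
- **C3.** (Smoothness). The map $x\mapsto Q_x$ has Hölder norm of order $\alpha$ at most $L$ on $\mathbb R$.

Condition C3 holds, for a suitable $L$, when $g$ and the conditional law of $(Z,C)$ given $X=x$ are Hölder of order $\alpha$. Unless stated otherwise, implied constants depend only on $\alpha,L,p,x_0,x_1$ and the $c_j$.

## Appendix B: Proofs of asymptotic properties

We begin with six lemmas. The first two give the upper bounds.

**Lemma 1.** *If $m>4k+J$ and $|h|\le1$, then*
$$
\Big|ES_n[h]-\int_0^1W(v)(q_v\otimes q_v)h\,dv\Big|\lesssim m^{-2\alpha},\qquad {\rm Var}\,S_n[h]\lesssim n^{-1}.
$$

*Proof.* The weights within a batch are $O(1/m)$. Given the $X$'s, each term is dependent on only boundedly many others, so a batch sum has conditional variance $O(1/m)$. By C3, its conditional mean is a Lipschitz function of the $m$ normal scores, with partial derivatives $O(1/m)$. The Gaussian Poincaré inequality bounds the variance of this mean by $O(1/m)$. Independence of the batches gives the variance bound.

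The percentiles of ranks $i$ and $i+j$ have joint density
$$
\frac{m!\,v^{i-1}t^{j-1}(1-v-t)^{m-i-j}}{(i-1)!\,(j-1)!\,(m-i-j)!}
$$
at $(v,v+t)$. Multiply by the weight and sum over $i$. The binomial theorem gives $c_jv^{2k}(1-v-t)^{2k}\pi_j(t)$, where $\pi_j$ is the ${\rm Beta}(j,m-4k-j)$ density. The bias is therefore $\int G\,d\mu$, where
$$
G(t)=\int_0^{1-t}v^{2k}(1-v-t)^{2k}(q_v\otimes q_{v+t})h\,dv,\qquad \mu(dt)=\sum_jc_j\pi_j(t)\,dt-\delta_0(dt).
$$
For $r\ge1$, the $r$th moment of $\pi_j$ is a polynomial in $j$ of degree $r$ without constant term. By (3), $\mu$ annihilates polynomials of degree below $k$. Also $\int t^r\,d|\mu|\lesssim m^{-r}$ for each fixed $r$.

With $v'=v+t$, expand
$$
v^{2k}(1-v')^{2k}=\sum_{i,l=0}^k\binom ki\binom kl(-t)^{i+l}\{v^k(1-v)^{k-l}\}\{v'^{\,k-i}(1-v')^k\}.
$$
Terms with $i+l\ge2\bar\alpha$ contribute $O(m^{-2\alpha})$. Each other term contributes a constant times $\int G_{il}(t)\,t^{i+l}\mu(dt)$, where
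$$
G_{il}(t)=\int_{\mathbb R}(A_v\otimes D_{v+t})h\,dv,\quad A_v=v^k(1-v)^{k-l}q_v,\quad D_v=v^{k-i}(1-v)^kq_v,
$$
and $A,D$ are extended by zero outside $(0,1)$.

Both $A$ and $D$ are Hölder of order $\alpha$ on $\mathbb R$. Indeed, the $r$th derivative of $\Phi^{-1}$ is $O(\{v(1-v)\}^{-r})$, and all the exponents exceed $2\bar\alpha$. In a smooth dyadic partition of unity, the piece at distance $2^{-s}$ from an endpoint thus has Hölder norm $O(2^{-s(2\bar\alpha-\alpha)})$, which is summable.

Smooth $A$ at scale $1/m$ with a compactly supported smooth kernel whose moments of orders $1,\dots,\bar\alpha$ vanish. This gives $A=A^0+A^1$, with $\|A^1_v\|\lesssim m^{-\alpha}$ and $\|\partial^rA^0_v\|\lesssim m^{r-\alpha}$ for $r=\bar\alpha,2\bar\alpha$. Do the same for $D$.

The part of $G_{il}$ formed from $A^1,D^1$ is $O(m^{-2\alpha})$. The other three parts have derivative of order $2\bar\alpha$ bounded by $O(m^{2\bar\alpha-2\alpha})$. To see this, put all derivatives on the smooth factor in the mixed parts, and $\bar\alpha$ on each factor in the part formed from $A^0,D^0$. The measure $t^{i+l}\mu$ annihilates polynomials of degree below $2\bar\alpha$, so Taylor's formula gives the bound $O(m^{-2\alpha})$. ∎

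**Lemma 2.** *Let $K$ be as in Section 2.3. If $f$ takes values in a separable Hilbert space and $\sup_o\|f(o)\|\le1$, then $E\|\hat q_vf-q_vf\|^2\lesssim N^{-2\alpha}$.*

*Proof.* Put $t=K(y-v)$. The bracket in (4) is at most $\min(1,1/|t|)$ in absolute value, and at least $2/\pi$ for $|t|\le1/2$. The moment matrix that determines $R$ is therefore bounded and uniformly positive definite, and $|P(y)|\lesssim K(1+|t|)^{-\bar\alpha-3}$.

By C3 near $v$ and boundedness elsewhere, $q_y$ is within $O(|y-v|^\alpha)$ of its Taylor polynomial at $v$. Given its percentile $V=y$, a subject has rank $1+{\rm Bin}(m-1,y)$, independently of its record. Hence
$$
E\hat q_v=\int P(y)q_y\,dy=q_v+O(K^{-\alpha}),\qquad\int P^2\lesssim K.
$$
Conditioning and the Poincaré inequality, applied in each Hilbert coordinate, bound the variance by a constant times $n^{-1}m^{-1}\sum_jw_j^2$.

To bound this sum we use the Bernstein–Durrmeyer operator $\mathcal M\psi(y)=E[E\{\psi(V)\mid{\rm rank}\}\mid V=y]$ (Derriennic, 1981). It is self-adjoint on $L^2(0,1)$. For $d<m$, beta and binomial moments show that it maps $y^d$ to a polynomial of degree $d$ with leading coefficient $\tau_d=\prod_{i=1}^d(m-i)/(m+i)$. The Legendre polynomials are thus eigenfunctions, with eigenvalues $\tau_d$.

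Let $d=\deg P$, and let $P^*$ be the polynomial of degree $d$ with $\mathcal MP^*=P$. Uniqueness of the weights gives $w_j=E\{P^*(V)\mid{\rm rank}=j\}$. Since $d\le N/4$,
$$
\frac1m\sum_jw_j^2=\langle P^*,P\rangle\le\frac{\int P^2}{\tau_d}\lesssim Ke^{4d^2/m}\le Ke^{\ell/4}.
$$
It remains to check that $K^{2\alpha+1}e^{\ell/4}\lesssim n$. If $n\le m^{\alpha+1/2}$, then $\ell$ is bounded and $K^{2\alpha+1}\le n$. Otherwise the left side is at most $(m\ell)^{\alpha+1/2}e^{\ell/4}\lesssim m^{\alpha+1/2}e^\ell\lesssim n$. ∎

For the lower bounds we use Le Cam's method. If two priors fix the target at values $\epsilon$ apart, and give data laws at total variation distance at most $3/4$, then the minimax error is at least $\epsilon/8$. The next lemma reduces model (2) to the ranked records. It is a continuous version of a construction of Gravin, Sun, & Tang (2023).

**Lemma 3.** *Take two laws of $(X,O)$ whose conditional laws $Q_x$ have a common dominating measure. Let $d_0$ be the total variation distance between the two laws of $(O_{[1]},\dots,O_{[m]})$. For each $\delta>0$ there is a prior on $\phi$ under which the two laws of a distorted batch are within $d_0+\delta$.*

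*Proof.* Let $d_j$ be the infimum of the distance when the $j$ largest distorted values are also observed. The infimum is over priors on smooth functions with positive derivative. The original order of the subjects is an independent uniform permutation, so it suffices to show that $d_{j+1}\le d_j$.

Let the random function $\psi$ nearly attain $d_j$, and let $V_0<\dots<V_j$ be the $j+1$ largest values of $\psi(X_i)$. Consider the map that keeps $V_0$ and replaces $V_r$, $r\ge1$, by
$$
a^{-1}\log(e^{aV_r}-e^{aV_{r-1}}).
$$
It is injective, and as $a\to\infty$ it tends to the identity, locally uniformly with its derivative. Given the ranked records, $(V_0,\dots,V_j)$ has a density. Approximate this density by a continuous one and use Scheffé's lemma. The map then changes each joint law by $o(1)$ in total variation.

Consequently, observing the ranked records and the $j$ top gaps of $e^{a\psi(X_i)}$ gives a distance that exceeds $d_j$ by an arbitrarily small amount. Now take $\phi=Y+e^{a\psi}$, with $Y$ an independent normal variable. As its variance grows, $Y+e^{aV_0}$ can be replaced by $Y$ at vanishing cost, and $Y$ carries no information. ∎

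In the multiplicative submodel, give the $\log s_u$ independent normal priors with variance tending to infinity. The same argument reduces the data to the *contrast data* $(X_{ui}-\bar X_u,O_{ui})$. The unobserved means $\bar X_u\sim N(0,1/m)$ are independent of the contrasts. The Fourier series of the wrapped normal density gives the following fact.

**(F)** If $\omega^2\ge12m\log n$, the phases $\omega\bar X_u$ modulo $2\pi$ can be replaced by independent uniform phases. The total variation cost is at most $B\sum_{j\ge1}e^{-j^2\omega^2/(2m)}\le1/32$.

**Lemma 4.** *Under a null law, let $O\sim Q^0$ be independent of $X$. Under the alternative, draw $\sigma$ from a prior, and let $Q_x$ have a uniformly bounded density $l_\sigma(x,\cdot)$ with respect to $Q^0$. With $\sigma'$ an independent copy of $\sigma$, put*
$$
\kappa(x,x')=\int\{l_\sigma(x,o)-1\}\{l_{\sigma'}(x',o)-1\}Q^0(do),\qquad
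r(s,t)=\int e^{{\rm i}sy}\kappa(y+t,y-t)\,d\Phi(y),
$$
$$
\zeta=\sup_\sigma E\int\big[E\{l_\sigma(X_1,o)\mid X_1-\bar X\}-1\big]^2Q^0(do).
$$
*The chi-squared divergence for the contrast data satisfies*
$$
1+\chi^2\le e^{n\zeta}\sup_{s,t}E_{\sigma,\sigma'}\exp\{2nm|r(s,t)|^2\}.
$$

*Proof.* Fix $\sigma,\sigma'$. The inner product of their likelihood ratios for one batch is
$$
\Pi=E\prod_{i=1}^m\{1+\kappa(z_i+\xi,z_i+\xi')\}\ge0,
$$
where the $z_i$ are the contrasts and $\xi,\xi'$ are independent $N(0,1/m)$ variables.

Put $H=(\xi-\xi')/2$ and $y_i=z_i+(\xi+\xi')/2$. Then $y$ is independent of $H$. Its density relative to $N(0,I_m)$ is $\sqrt2e^{-m\bar y^2/2}=\sqrt2E_Se^{{\rm i}S\sum y_i}$, where $S\sim N(0,1/m)$. Thus
$$
\Pi=\sqrt2\,E\{e^{-S^2/2}+r(S,H)\}^m.
$$
The term of degree zero in $\kappa$ is 1. The linear term is $mE\kappa(z_1+\xi,z_1+\xi')$, which is at most $m\zeta$ by the Cauchy–Schwarz inequality. Since $e^x\le x+e^{x^2}$, the remaining terms are bounded by $\sqrt2E(e^{m^2|r|^2}-1)$. Hence $\Pi\le(1+m\zeta)Ee^{2m^2|r|^2}$. Raise this to the power $B$, apply Jensen's inequality and average over $\sigma,\sigma'$. ∎

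The next identity underlies the pulse sequence of Uhrig (2007) in quantum control. The argument follows Yang & Liu (2008).

**Lemma 5.** *If $K>m$ is an integer and $e_1,\dots,e_m$ are nonnegative integers with odd sum, then*
$$
\int_{0<\theta_1<\dots<\theta_m<\pi}\prod_{j=1}^m\sin^{e_j}(K\theta_j)\sin\theta_j\,d\theta=0.
$$

*Proof.* Let $I_0=1$ and $I_j(\theta)=\int_0^\theta I_{j-1}(s)\sin^{e_j}(Ks)\sin s\,ds$. Let $\mathcal E_j$ be the span of $\cos\{(lK+q)\theta\}$ with $l$ even, and $\mathcal O_j$ the span of $\sin\{(lK+q)\theta\}$ with $l$ odd. In both, $q$ is an integer with $|q|\le j$.

Multiplication by $\sin K\theta$ maps each space into the other. Multiplication by $\sin\theta$ followed by integration from zero maps $\mathcal E_{j-1}$ into $\mathcal E_j$. It also maps $\mathcal O_{j-1}$ into $\mathcal O_j$, because $lK+q\ne0$ for odd $l$ and $|q|\le m<K$. Hence $I_m\in\mathcal O_m$, and $I_m(\pi)=0$. ∎

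The lower bounds for $\beta$ use the following family. Take functions $f_1,f_2$ of $X$ and a number $\varrho$, all bounded by $1/4$ in absolute value. Let $Z_1=\pm1$ have conditional mean $f_1$, and let the other coordinates of $Z$ be independent random signs. Let the failure hazard be
$$
\frac{(1+f_2)(1+\varrho Z_1)}{2(1+\varrho f_1)},
$$
and let the censoring hazard be one minus this quantity. Follow-up stops at time 1. This is model (1) with $\beta_1={\rm artanh}\,\varrho$.

Before truncation at 1, the exit time is standard exponential and independent of the covariates and the cause of exit. Let $D=1$ for failure and $D=-1$ for censoring. The record $O$ is a randomization of $(Z_1,D)$, so we may take the latter as the data. Its conditional density relative to the uniform law on $\{\pm1\}^2$ is
$$
1+f_1z+f_2d+f_3zd,\qquad f_3=f_1f_2+\varrho\,\frac{(1+f_2)(1-f_1^2)}{1+\varrho f_1}. \tag{5}
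$$
Conditions C1–C3 hold whenever $f_1,f_2$ have small Hölder norms.

**Lemma 6.** *For each positive integer $r$ there is $\eta_r>0$ with the following property. For every $\epsilon\in(0,1/4]$ there are two triples $(f_1,f_2,\varrho)$, with $\varrho=0$ and $\varrho=\eta_r\epsilon^2$, such that the integrals*
$$
\int_{0<y_1<\dots<y_j<1}F(y_1)\otimes\dots\otimes F(y_j)\,dy,\qquad F=(1,f_1,f_2,f_3),
$$
*agree for all $j\le r$. The functions $f_1,f_2$ are smooth, compactly supported in $(0,1)$ and bounded by $\epsilon$. Each of their derivatives is $O(\epsilon)$, with a constant depending on $r$ and its order.*

*Proof.* The iterated integrals up to order $r$ of an integrable $\mathbb R^4$-valued function form its signature. This is a point of the free nilpotent Lie group of step $r$ on four generators (Chen, 1957). Let $d$ be the dimension of the group.

The four vectors $(1,s_1,s_2,s_1s_2)$, $s_i=\pm1$, are a basis of $\mathbb R^4$, and so generate the Lie algebra. We can choose $A_1,\dots,A_d$ among them so that
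$$
\Psi(t)=\exp(t_1A_1)\cdots\exp(t_dA_d)
$$
has nonsingular derivative at some $t^0$ with positive coordinates. This is the argument of Krener (1974). If a product of fewer than $d$ factors parametrizes a submanifold, the four vector fields cannot all be tangent to it everywhere, since their brackets would be too. Appending a transversal one, for a short positive time, raises the rank.

The point $\Psi(t)$ is the signature of the step function equal to $A_i$ on an interval of length $t_i$. On each interval, multiply $s_1,s_2$ by a rescaled smooth cutoff with values in $[0,1]$, which vanishes near the endpoints and equals 1 outside a fraction $\iota$ of the interval. Call the results $f_1/\epsilon$ and $f_2/\epsilon$, and define $f_3$ by (5) with $\varrho=\eta\epsilon^2$.

The function $(1,f_1/\epsilon,f_2/\epsilon,f_3/\epsilon^2)$ is within $O(\iota+\eta)$ of the step function in $L^1$, uniformly in $\epsilon$. Its signature is continuous in $t$, and within $O(\iota+\eta)$ of $\Psi(t)$ on a small closed ball about $t^0$. Fix $\iota$ and $\eta_r$ small. By Brouwer's theorem, for each $\eta\in\{0,\eta_r\}$ the signature equals $\Psi(t^0)$ at some point of the ball.

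The two intervals of definition have the same length, since length is a coordinate of the signature. Rescale both to $(0,1)$ and multiply the coordinates by $(1,\epsilon,\epsilon,\epsilon^2)$. ∎

In the proofs below, $\eta$ is a sufficiently small constant.

### Proof of Theorem 1

*Upper bound.* The rate in (i) is of order $N^{-\alpha}$, and splitting the batches changes $N$ by a bounded factor. When $\hat\gamma$ is set to zero, $N$ is bounded and there is nothing to prove.

Otherwise put $y_i(t)=E\{I(\tilde T>t)e^{\beta^{\rm T}Z}\mid X=x_i\}$. By C1 and C2,
$$
(q_{v_1}\otimes q_{v_0})e_\beta=e^{g(x_1)}\int_0^1y_0y_1\lambda_0\,dt\ge a_0,
$$
and likewise with the indices exchanged. The ratio of these two quantities is $e^\gamma$.

Condition on $\hat\beta$, and write
$$
\hat q_{v_1}\otimes\hat q_{v_0}-q_{v_1}\otimes q_{v_0}=(\hat q_{v_1}-q_{v_1})\otimes\hat q_{v_0}+q_{v_1}\otimes(\hat q_{v_0}-q_{v_0}).
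$$
Applied to $e_{\hat\beta}$, the second term is $O(N^{-\alpha})$ in $L^2$ by Lemma 2. For the first term, regard $f(o)=\hat q_{v_0}e_{\hat\beta}(o,\cdot)$ as an element of the $L^2$ space of the sample that defines $\hat q_{v_0}$. Lemma 2 bounds its norm uniformly in $o$, and a second application gives $O(N^{-\alpha})$.

By Theorem 2(i), proved below, replacing $\hat\beta$ by $\beta$ costs $O(n^{-1/2}+m^{-2\alpha})=O(N^{-\alpha})$. The denominator is treated in the same way, and $\log\max(a_0,\cdot)$ is Lipschitz.

*Lower bounds.* Take $\beta=0$, $\lambda_0=1$ and $C=1$, and let $Z$ consist of independent random signs. Relative to the law with $g=0$, the density of $Q_x$ is
$$
\exp\{\Delta g(x)-(e^{g(x)}-1)\tilde T\}=1+g(x)(\Delta-\tilde T)+O\{g(x)^2\}. \tag{6}
$$
Conditions C1–C3 hold when $g$ has small Hölder norm. Steps (a)–(c) prove (ii), and step (d) completes (i).

(a) Without distortion, compare $g=0$ with a smooth bump at $x_1$ that vanishes at $x_0$. Give it width $h\asymp n^{-1/(2\alpha+1)}$ and height $\eta h^\alpha$. The Kullback–Leibler divergence is $O(\eta^2nh^{2\alpha+1})=O(\eta^2)$. This gives the first term.

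(b) Suppose that $n\le m^{2\alpha}$. Put $\omega^2=2m\ell$ and $\epsilon=\eta\omega^{-\alpha}$. Compare $g=0$ with
$$
g(x)=\epsilon e^{-m(x-x_1)^2/2}\cos\{\omega(x-x_1)\}.
$$
This function has Hölder norm $O(\eta)$, and $\gamma\gtrsim\epsilon$. Its convolution with $N(0,1/m)$ is bounded at $z$ by $\epsilon e^{-\omega^2/(4m)}e^{-m(z-x_1)^2/4}$. As $X_1-\bar X$ has a bounded density, (6) gives, in Lemma 4,
$$
n\zeta\lesssim n\epsilon^2m^{-1/2}e^{-\ell}+n\epsilon^4\lesssim\eta^2.
$$
Also $|r|\lesssim\epsilon^2m^{-1/2}$, so $nm|r|^2\lesssim n\epsilon^4\le\eta^4$. Thus $\chi^2$ is small and $\mathcal R^\times(\gamma)\gtrsim(m\ell)^{-\alpha/2}$.

(c) Suppose that $n>m^{2\alpha}$. Then $n/m^{\alpha+1/2}\ge n^{1/4}$, so $\ell\asymp\log n$. Choose the least $\omega\ge(12m\log n)^{1/2}$ for which $\omega|x_1-x_0|/\pi$ is an odd integer. Let $g_\pm(x)=\pm\eta\omega^{-\alpha}\cos\{\omega(x-x_1)\}$.

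Changing the sign adds $\pi$ to the phase of every batch. By (F), the two laws of the contrast data are within $1/16$. The values of $\gamma$ differ by $4\eta\omega^{-\alpha}\asymp(m\ell)^{-\alpha/2}$.

(d) Define $\theta(x)\in(0,\pi)$ by $\Phi(x)=\{1-\cos\theta(x)\}/2$. This function has bounded derivatives of all orders, and $\theta(X)$ has density $\frac12\sin\theta$. For an integer $K>m$, let $g_\pm(x)=\pm\eta K^{-\alpha}\sin\{K\theta(x)\}$.

Expand (6) in powers of $g$, and integrate the product of $m$ such densities over the ordered angles. All terms of odd total degree vanish by Lemma 5. The ranked records therefore have exactly the same law under $g_+$ and $g_-$.

The average of $[\sin\{K\theta(x_1)\}-\sin\{K\theta(x_0)\}]^2$ over $M$ consecutive integers $K$ is $1+O(1/M)$, uniformly in the starting point. Some $K=m+O(1)$ thus separates the values of $\gamma$ by a constant times $m^{-\alpha}$. Apply Lemma 3 independently in each batch, with $\delta=1/(2B)$. ∎

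### Proof of Theorem 2

*Proof of (i).* The claim is trivial for $m\le4k+J$. Otherwise let $s(b)=\int W(v)E_vh_b\,dv$. Consider two subjects with the same $X$. Given their covariates, the probabilities that one or the other is seen to fail first are in the ratio $e^{\beta^{\rm T}Z}:e^{\beta^{\rm T}Z'}$. Hence $s(\beta)=0$. Moreover,
$$
-\partial_bh_b=(Z-Z')^{\otimes2}\frac{e^{b^{\rm T}(Z+Z')}}{(e^{b^{\rm T}Z}+e^{b^{\rm T}Z'})^2}\{\Delta I(\tilde T<\tilde T')+\Delta'I(\tilde T'<\tilde T)\}.
$$
By C2, $-\partial_bs$ is uniformly positive definite on $|b|\le L+1$, so $|s(b)|\gtrsim|b-\beta|$ there.

All derivatives of $h_b$ in $b$ are bounded. Lemma 1, applied to these derivatives, and Sobolev's inequality give
$$
E\sup_{|b|\le L+1}|S_n[h_b]-s(b)|\lesssim n^{-1/2}+m^{-2\alpha}. \tag{7}
$$
By the definition of $\hat\beta$, $|s(\hat\beta)|$ is at most twice this supremum.

*Proof of (ii).* The bound (7) also holds for first derivatives. With probability tending to one, $\hat\beta$ is therefore an interior minimizer with nonsingular Jacobian, and so is a root. Hence $\hat\beta-\beta=\{\Sigma^{-1}+o_p(1)\}S_n[h_\beta]$.

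By Lemma 1, $ES_n[h_\beta]=o(n^{-1/2})$. The function $(Q_x\otimes Q_{x'})h_\beta$ is Lipschitz and vanishes at $x=x'$. The conditional mean of a batch sum, given the $X$'s, is thus $O\{(X_{(m)}-X_{(1)})/m\}$. Its contribution to the variance of $S_n$ is $O\{\log m/(Bm^2)\}=o(1/n)$.

Given the $X$'s, the centred statistic is a sum of $n$ terms of size $O(1/n)$ that are $J$-dependent. Their covariances come from identical pairs and from pairs that share one subject. Near percentile $v$, these have total weights $|c|^2W(v)^2$ and $(4-2|c|^2)W(v)^2$ per subject. Continuity of $q_v$ and convergence of the uniform order statistics show that $n$ times the conditional variance tends to $\Omega$ in probability. The central limit theorem for bounded $J$-dependent arrays completes the proof.

*Proof of (iii).* In (5), take $f_1=f_2=0$ and compare $\varrho=0$ with $\varrho=\eta n^{-1/2}$. This gives the term $n^{-1/2}$, which dominates unless $m\le n^{1/(4\alpha)}$. In that case put $h=(nm)^{-1/(4\alpha+1)}\le1/m$ and $\epsilon=\eta h^\alpha$.

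The null law has $f_1=f_2=0$ and $\varrho=\epsilon^2$. The alternative uses random bumps, as in Robins et al. (2009). It has $\varrho=0$ and $f_1=f_2=\epsilon F_\sigma$, where
$$
F_\sigma(x)=\sum_{i\in\mathbb Z}\sigma_i\psi(x/h-i).
$$
The $\sigma_i$ are independent random signs. The function $\psi$ satisfies $\int\psi^2=1$ and is the $M$th derivative of a smooth function compactly supported in $(0,1)$, where $M=4\bar\alpha+1$. By (5),
$$
l_\sigma-1=\frac{\epsilon F_\sigma(x)(z+d)+\epsilon^2\{F_\sigma(x)^2-1\}zd}{1+\epsilon^2zd}. \tag{8}
$$

The function $F_\sigma^2-1$ has period $h$ and mean zero. Thus both it and $F_\sigma$ equal $h^M$ times the $M$th derivative of a bounded function. Integration by parts against the $N(0,1/m)$ density gives
$$
n\zeta\lesssim n\epsilon^2(h^2m)^M\le\eta^2nh^M\le\eta^2.
$$

The two terms of (8) are orthogonal under the null, by the symmetry $(z,d)\mapsto(-z,-d)$. Hence $\kappa(x,x')=2\epsilon^2F_\sigma(x)F_{\sigma'}(x')+O(\epsilon^4)$. Given $\sigma'$, it follows that $r(s,t)=\sum_i\sigma_ia_i+O(\epsilon^4)$. Each $|a_i|$ is at most a constant times $\epsilon^2$ times the $N(t,1)$ probability of the $i$th cell, so $\sum|a_i|^2\lesssim\epsilon^4h$.

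Now $nm\epsilon^4h=\eta^4$ and $nm\epsilon^8\le\eta^8$. Hoeffding's inequality shows that $E\exp(2nm|r|^2)\to1$ uniformly as $\eta\to0$. Lemma 4 gives $\mathcal R^\times(\beta)\gtrsim\epsilon^2$, as required.

*Proof of (iv).* Fix a positive integer $r$, and divide the percentile range into $M=\lceil m(2n)^{1/r}\rceil$ equal cells. On every cell place a rescaled copy of one of the two triples in Lemma 6. Since $\Phi$ has bounded derivatives, both resulting laws satisfy C1–C3 when $\epsilon$ is a small multiple, depending on $r$, of $M^{-\alpha}$.

Given the cell counts of a batch, the ranked records from different cells are independent. In a cell with $j$ subjects, their law is a fixed linear function of the $j$th iterated integral in Lemma 6. This probabilistic reading of the signature appears in Chang et al. (2017). The two laws therefore agree unless some cell contains more than $r$ subjects of the batch. That event has probability at most
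$$
M\binom m{r+1}M^{-r-1}\le m(m/M)^r\le\frac1{2B}.
$$
Lemma 3, with $\delta=1/(4B)$, gives
$$
\mathcal R(\beta)\gtrsim M^{-2\alpha}\gtrsim m^{-2\alpha}n^{-2\alpha/r},
$$
with constants depending on $r$. Taking $r$ large proves the first claim. For fixed $m$, take $r=m$ and $M=1$ instead. The ranked records then have identical laws under two fixed, distinct values of $\beta$, and Lemma 3 proves the second claim. ∎

### Proof of Theorem 3

Put $\omega^2=12m\log n$ and $\epsilon=\eta\omega^{-\alpha}$. Use the null and alternative in (8), with $F_\sigma(x)$ replaced by $\sqrt2\cos\omega x$. The values of $\beta_1$ differ by at least $\epsilon^2\asymp(m\log n)^{-\alpha}$.

The density $l$ in (8) now depends on $x$ only through the phase $\theta=\omega x$ modulo $2\pi$, and it averages to 1 over a uniform phase. So $\kappa(\theta,\theta')$ has mean zero in each argument, and
$$
\bar\kappa:=\sup|\kappa|\lesssim\epsilon^2\le\eta^2/m.
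$$
Let $\theta_{uj}$ be the phase of the subject of rank $j$ in batch $u$. By (F), at a cost of $1/32$ we may assume that, for each fixed $j$, the variables $\theta_{1j},\dots,\theta_{Bj}$ are independent and uniform.

For each rank $j$, permute the $B$ records independently and uniformly at random. A pooled estimator is a function of the permuted array. Its law is a mixture over permutations, a type of law studied by Han & Niles-Weed (2024). Let $\theta'$ be an independent copy of the array $\theta$, and let $\pi$ be a uniform permutation. Then
$$
1+\chi^2=E\prod_{j=1}^mI_j,\qquad I_j=E_\pi\prod_{u=1}^B\{1+\kappa(\theta_{uj},\theta'_{\pi(u)j})\}\ge0.
$$
The $I_j$ have a common law, so Hölder's inequality gives $1+\chi^2\le EI_1^m$. Expand
$$
I_1=1+\sum_{r=1}^BI^{(r)},\qquad I^{(r)}=\binom Br^{-1}\sum_{|S|=|S'|=r}\kappa_{S,S'}.
$$
Here $\kappa_{S,S'}$ is the average, over bijections $S\to S'$, of the corresponding product of $r$ factors $\kappa$. It is bounded by $\bar\kappa^r$ and has mean zero in each of its $2r$ independent arguments.

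We use two standard inequalities for $q\ge2$ (O'Donnell, 2014, Chapters 9 and 10). For a constant $a$, a centred variable $Y$ and an independent random sign $\varsigma$, one has $\|a+Y\|_q\le\|a+2\varsigma Y\|_q$. A polynomial of degree $d$ in random signs has $L^q$ norm at most $q^{d/2}$ times its $L^2$ norm. Apply the first to one variable at a time, and then the second conditionally on the phases. This gives
$$
\|I^{(r)}\|_q\le(4q\bar\kappa)^r.
$$
For small $\eta$ it follows that $\|I_1-1\|_q\le8q\bar\kappa$ for $2\le q\le m$. Since $EI_1=1$,
$$
\chi^2\le\sum_{q=2}^m\binom mq(8q\bar\kappa)^q\le\sum_{q\ge2}(8em\bar\kappa)^q\lesssim\eta^4.
$$
Le Cam's method completes the proof. ∎
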